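\documentclass[twoside,11pt]{article}
\usepackage{amsmath}
\usepackage{jmlr2e}
\newcommand{\Size}{\mathrm{Size}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1}\par\smallskip}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Formulas for the Largest and Smallest Markov Equivalence Classes of Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
The size of a Markov equivalence class is the number of causal graphs that conditional independence cannot tell apart. We determine exactly how large and how small this number can be, given the numbers of vertices and edges. We first show that every chordal graph can be replaced by the graph of a rooted forest, with as many vertices and edges, without decreasing the size. We then prove that, for all $p$ and $n$, the largest size among directed acyclic graphs with $p$ vertices and at most $n$ edges is attained by a union of cliques in which at most one pair overlaps. This gives an exact formula for the maximum, and another for connected undirected essential graphs. Disjoint cliques are always optimal within a factor $2$, and this constant is best possible. We also find the minimum size for every number of edges and for every number of undirected edges. Finally, we prove a sharp bound in terms of vertex degrees that remains valid under arbitrary background knowledge.
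\end{abstract}

\begin{keywords}
Directed acyclic graph; Markov equivalence class; Size formula; Chordal graph; Extremal graph theory
\end{keywords}

\section{Introduction}

Conditional independencies identify a directed acyclic graph (DAG) only up to Markov equivalence. The number of DAGs in the equivalence class, called its size, measures what remains to be learned. It is used to select interventions \citep{hegeng}, and it is the number of candidate models behind a causal effect estimated from observational data \citep{maathuis}. Before seeing data, one often assumes little more than a bound on the number of edges. It is therefore a basic question how much ambiguity a given number of edges allows, and how much it forces.

The size depends only on the undirected part of the essential graph, whose components are undirected and connected chordal graphs (UCCGs). \citet{hejiayu} show that the size of a UCCG with $p$ vertices and $n$ edges is determined by $p$ and $n$ when $n\le p$ or $n\ge\binom p2-2$, and they explore size distributions by simulation. \citet{heyu} introduce a size formula for graphs extended by dominating vertices, and use it to treat all graphs with up to five missing edges. \citet{gillispie} enumerate the classes on at most ten vertices, and \citet{radhakrishnan} give sharp bounds when the skeleton is a tree. Sizes have also been studied for several models of random DAGs \citep{schmid,jahn,engel}.

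The size of any one class can now be computed in polynomial time \citep{wienobst,liu}. This does not give the extreme sizes, because the number of graphs to be compared is superexponential. To our knowledge, the extreme sizes were known only in special cases such as those above. One obstacle is that adding an edge can decrease the size. Another is that the natural candidates for the maximum, disjoint unions of cliques, are not always optimal.

In this paper we solve both extremal problems for all $p$ and $n$. The main result, Theorem~\ref{thm:max}, gives the largest size of a class with $p$ vertices and at most $n$ edges, both among all classes and among UCCGs, together with a graph attaining it. The formula is a maximization that takes $O(p^4)$ arithmetic operations. It reduces to a single product of factorials for a set of values of $n$ with gaps smaller than $p$. The proof reduces the problem to rooted forests, on which the size formula of \citet{heyu} can be controlled under local changes. Theorems~\ref{thm:min} and~\ref{thm:minall} give the smallest sizes. Theorem~\ref{thm:degree} is an analogue for Markov equivalence classes of Br\'egman's inequality for permanents.

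Section~\ref{sec:prelim} fixes notation and lists the known facts that we use. Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} evaluates them in examples. Section~\ref{sec:conclusion} discusses what remains open. The proofs are in the Appendix.

\section{Markov Equivalence Classes and Their Sizes}\label{sec:prelim}

For a vertex $v$ of a DAG, let $\pa(v)$ be its set of parents and $\fa(v)=\pa(v)\cup\{v\}$ its \emph{family}. A set is \emph{ancestral} if it contains the parents of all its members. A \emph{v-structure} is an induced subgraph $x\to v\leftarrow y$. Two DAGs are Markov equivalent exactly when their skeletons and v-structures agree \citep{verma}. An edge $u\to v$ is \emph{covered} if $\pa(v)=\fa(u)$. Reversing a covered edge gives an equivalent DAG, and any two equivalent DAGs are linked by such reversals \citep{chickering}.

A \emph{clique} is a set of pairwise adjacent vertices, possibly empty and not necessarily maximal. A \emph{moral orientation} of an undirected graph $G$ is an acyclic orientation in which every parent set is a clique. Let $\Size(G)$ be the number of moral orientations, with $\Size(G)=1$ for the null graph. A graph is \emph{chordal} if it has no induced cycle of length four or more. In a chordal graph, every minimal separating set is a clique. Moreover, a noncomplete chordal graph has two nonadjacent vertices whose neighborhoods are cliques \citep{dirac}. Removing such vertices one at a time shows that every clique is ancestral in some moral orientation.

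The \emph{essential graph} of a class directs those edges that have the same direction in all members. Its \emph{undirected part} $G$ consists of all the vertices and the remaining edges. The graph $G$ is chordal, and restriction to $G$ is a bijection from the class to the moral orientations of $G$. Conversely, every chordal graph is an essential graph \citep{andersson}. So the size of the class is $\Size(G)$, which is the product of the sizes of the components of $G$.

We write $K_a$ for the complete graph on $a$ vertices and $\sqcup$ for disjoint union. Following \citet{heyu}, let $G^{m+}$ be obtained from $G$ by adding $m$ vertices, each adjacent to all other vertices, and put
\[
f(G,m)=\Size(G^{m+}).
\]
Then $f(G,0)=\Size(G)$, $f(G^{1+},m)=f(G,m+1)$ and $f(K_a,m)=(a+m)!$.

\section{Formulas for the extreme sizes of Markov equivalence classes}\label{sec:main}

We reduce chordal graphs to rooted forests in Section~\ref{sec:forest}. We treat the largest classes in Section~\ref{sec:max}, the smallest classes in Section~\ref{sec:min}, and vertex degrees in Section~\ref{sec:degree}.

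\subsection{Forest graphs}\label{sec:forest}

\begin{definition}[Forest graph]
The graph of a rooted forest joins every vertex to all of its proper ancestors. A graph that arises in this way is a forest graph.
\end{definition}

These are the trivially perfect graphs of \citet{golumbic}. They are chordal, and they are built from the null graph by disjoint unions and the operation $H\mapsto H^{1+}$. Their size formulas can therefore be computed from the following rule. The case where $H_2$ has no edges is due to \citet{heyu}.

\begin{proposition}[Disjoint unions]\label{prop:union}
For chordal graphs $H_1,H_2$ and $m\ge0$,
\begin{equation}\label{eq:union}
f(H_1\sqcup H_2,m)=f(H_1,m)f(H_2,0)+f(H_1,0)\big[f(H_2,m)-m!\,f(H_2,0)\big],
\end{equation}
and the term in square brackets is nonnegative. In particular,
\begin{equation}\label{eq:cliques}
f(K_{a_1}\sqcup\dots\sqcup K_{a_r},m)=m!\,\Big(1+\sum_{i=1}^r\Big[\binom{a_i+m}{m}-1\Big]\Big)\prod_{i=1}^r a_i!.
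\end{equation}
\end{proposition}

The next theorem shows that upper bounds need only be proved for forest graphs.

\begin{theorem}[Reduction to forests]\label{thm:forest}
For every chordal graph $G$ there is a forest graph $G^*$ with the same numbers of vertices and edges such that $\Size(G)\le\Size(G^*)$. If $G$ is connected, $G^*$ can be taken of the form $H^{1+}$ with $H$ a forest graph.
\end{theorem}

The proof cuts $G$ along a smallest separating clique and glues the pieces together in a better position. Cutting chordal graphs in this way goes back to \citet{wormald}; see also \citet{castellvi}. We keep track of the orientations that begin with a given clique, which are the quantities behind the algorithm of \citet{wienobst}.

\subsection{The largest classes}\label{sec:max}

Let $M(p,n)$ be the largest size of a Markov equivalence class with $p$ vertices and at most $n$ edges. By Section~\ref{sec:prelim}, it is the maximum of $\Size(G)$ over chordal graphs with these parameters. It is thus unchanged if only the undirected edges of the essential graph are counted. Let $M^c(p,n)$ be the same maximum over UCCGs.

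The best value for a disjoint union of cliques is
\[
T(p,n)=\max\Big\{\prod_i k_i!\;:\;\sum_i k_i=p,\ \sum_i\binom{k_i}2\le n\Big\}.
\]
We set $T(0,n)=1$ for $n\ge0$, and $T(p,n)=0$ for $n<0$. The graph $(K_a\sqcup K_b)^{s+}$ consists of two cliques with $s$ common vertices. Its number of edges and its size are
\[
e(a,b,s)=\binom{a+b+s}{2}-ab,\qquad g(a,b,s)=(a+s)!\,b!+(b+s)!\,a!-a!\,b!\,s!.
\]
Our main result is that one such overlap is all that is ever needed.

\begin{theorem}[Largest size]\label{thm:max}
For all $p\ge1$ and $n\ge0$,
\begin{align}
M(p,n)&=\max\; g(a,b,s)\;T\big(q,\,n-e(a,b,s)\big),\label{eq:M}\\
M^c(p+1,n+p)&=\max\;\big[g(a,b,s+1)+q\,g(a,b,s)\big]\;T\big(q,\,n-e(a,b,s)\big),\label{eq:Mc}
\end{align}
where both maxima are over nonnegative integers with $a+b+s+q=p$. The first maximum is attained by a graph $H=(K_a\sqcup K_b)^{s+}\sqcup J$, where $J$ is a disjoint union of cliques. The second is attained by $H^{1+}$ for a graph $H$ of the same form.
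\end{theorem}

The recursion $T(q,n)=\max_{1\le k\le q}k!\,T\big(q-k,n-\binom k2\big)$ gives all the required values of $T$. So both maxima, and graphs attaining them, are found with $O(p^4)$ arithmetic operations.

\begin{corollary}\label{cor:two}
For all $p\ge1$ and $n\ge0$,
\[
T(p,n)\le \frac{M^c(p+1,n+p)}{p+1}\le M(p,n)<2\,T(p,n).
\]
The constant $2$ cannot be replaced by a smaller one.
\end{corollary}

For many values of $n$ no maximization is needed. Call a partition of $p$ \emph{almost balanced} if, after one smallest part is set aside, the other parts differ by at most one.

\begin{theorem}[Closed form]\label{thm:closed}
If $(k_1,\dots,k_r)$ is an almost balanced partition of $p$ and $n=\sum_i\binom{k_i}2$, then
\[
M(p,n)=\prod_i k_i!\qquad\text{and}\qquad M^c(p+1,n+p)=(p+1)\prod_i k_i!.
\]
\end{theorem}

Start from $(1,\dots,1)$, and repeatedly move one vertex from a smallest part to a smallest of the other parts. This gives a chain of almost balanced partitions ending at $(p)$. Each step adds fewer than $p$ edges and multiplies the product by at most $p$. Hence every $M(p,n)$ lies between two explicit products whose ratio is at most $p$. As a special case, if $2r+1$ divides $p$, then
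\[
M(p,rp)=\big((2r+1)!\big)^{p/(2r+1)}.
\]

\subsection{The smallest classes}\label{sec:min}

For the minimum, it matters whether directed edges are counted. We first count only undirected edges, which covers the case of UCCGs.

\begin{theorem}[Smallest size]\label{thm:min}
Let $1\le n\le\binom p2$. Let $k$ be the least positive integer for which $b=kp-\binom{k+1}2-n$ is nonnegative. The smallest size of a class whose essential graph has $p$ vertices and $n$ undirected edges is
\begin{equation}\label{eq:L}
L(p,n)=k!\,\big(1+k(p-k)\big)-b\,(k-1)!\,(k^2-2k+2).
\end{equation}
It is attained by a chordal graph, which is connected if $n\ge p-1$.
\end{theorem}

The first term of Equation~\eqref{eq:L} is the size of a $k$-tree, which was computed by \citet{engel}. The five formulas of \citet{hejiayu} are the cases $n=p-1$, $n=p$ and $n\ge\binom p2-2$.

If all edges are counted, then only very dense DAGs are forced to have equivalent ones. Let $B(q,t)$ be the smallest value of $q_1!\cdots q_t!$ over nonnegative integers with sum $q$. It is attained when the $q_i$ differ by at most one.

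\begin{theorem}\label{thm:minall}
Let $n\ge0$ and $t=\binom p2-n\ge1$. If $t\le p/2$, the smallest size of a class with $p$ vertices and $n$ edges is
\[
\min_{1\le\alpha\le p-t}\;(2\alpha-1)\,(\alpha-1)!\;B(p-t-\alpha,\,t).
\]
If $t>p/2$, the smallest size is $1$, except that it is $2$ when $n=1$.
\end{theorem}

\subsection{A bound in terms of degrees}\label{sec:degree}

Interventions and background knowledge leave a subset of a class. With prescribed edge directions, counting this subset is \#P-hard \citep{wienobst}. The following bound holds for every subset.

\begin{theorem}[Degree bound]\label{thm:degree}
Let $\mathcal F$ be a nonempty set of Markov equivalent DAGs. Let $d_v$ be the number of edges at $v$ whose direction is not the same in all members of $\mathcal F$. Then
\[
|\mathcal F|\le\prod_v\big((d_v+1)!\big)^{1/(d_v+1)}.
\]
Equality holds if $\mathcal F$ is a whole class whose undirected part is a disjoint union of cliques.
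\end{theorem}

A linear order matches its elements with positions. The proof finds a substitute for positions in an arbitrary chordal graph, so that each DAG becomes a perfect matching, and then applies the inequality of \citet{bregman}.

\section{Numerical Examples}\label{sec:examples}

Table~\ref{tab:six} evaluates the formulas for six vertices.

\begin{table}[h]
\centering\small
\begin{tabular}{l|rrrrrrrrrrr}
\hline
$n$ &5&6&7&8&9&10&11&12&13&14&15\\\hline
Smallest class &1&1&1&1&1&1&1&1&2&18&720\\
$L(6,n)$ &6&12&14&16&18&40&50&60&156&216&720\\
$M^c(6,n)$ &6&12&24&36&72&72&144&144&156&216&720\\
$M(6,n)$ &18&36&48&48&72&120&144&144&156&216&720\\\hline
\end{tabular}
\caption{Extreme sizes for $p=6$. Minima are for exactly $n$ edges, and maxima are for at most $n$ edges.}\label{tab:six}
\end{table}

The entries can be compared with the list of core graphs in \citet{heyu}. For UCCGs with six vertices, that list gives the sizes $\{60,144\}$ for $n=12$, $\{50,54,88,144\}$ for $n=11$, and $\{40,48,52\}$ for $n=10$. These agree with the table. They also show that every UCCG with ten edges has a smaller class than the best one with nine.

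The overlap in Theorem~\ref{thm:max} is needed even far from complete graphs. For example, $T(7,12)=5!\,2!=240$, while two copies of $K_4$ with a common vertex give $M(7,12)=252$.

For larger graphs the two extremes are far apart. A UCCG with $101$ vertices and $300$ edges has size at least $3696$ and at most $101\cdot120^{20}\approx3.9\times10^{43}$, and both values occur.

\section{Conclusion and discussion}\label{sec:conclusion}

We have determined the largest Markov equivalence class under any bound on the number of edges, and the smallest class with any given number of edges. The largest classes spread their edges over cliques that are almost disjoint. The smallest undirected ones attach all vertices to a single clique.

Two questions remain. We exhibit an extremal graph for each pair of parameters, but do not classify all of them. Also, Theorem~\ref{thm:max} concerns at most $n$ edges. For UCCGs with exactly $n$ edges, the maximum is not monotone in $n$. Theorem~\ref{thm:forest} shows that it is attained by a forest graph, and Theorem~\ref{thm:closed} gives it at the almost balanced values, but we have not determined it for every $n$.

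\appendix
\section{Proofs of Results}

For a clique $S$ of a chordal graph $G$, let $w_G(S)$ be the number of moral orientations in which $S$ is ancestral and ordered in a prescribed way. Reordering an ancestral clique preserves acyclicity and morality, so the number does not depend on the order. We have $w_G(S)\ge1$ and $w_G(\emptyset)=\Size(G)$.

Call a graph \emph{$s$-connected} if it has at least $s$ vertices and cannot be disconnected by deleting fewer than $s$ vertices. Every graph is $0$-connected.

\begin{lemma}[Gluing]\label{lem:glue}
Let $G$ be an $s$-connected chordal graph on $V_1\cup V_2$. Suppose that $R=V_1\cap V_2$ is a clique with $s$ vertices, and that no edge joins $V_1\setminus R$ to $V_2\setminus R$. Then the induced graphs $G_i=G[V_i]$ are $s$-connected. Write $w_i=w_{G_i}$. If $S\subseteq V_1$ is a clique and $m=s-|S|\ge0$, then
\[
w_G(S)=\begin{cases}
w_1(S)w_2(R), & S\not\subseteq R,\\
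w_1(S)w_2(R)+w_1(R)w_2(S)-m!\,w_1(R)w_2(R), & S\subseteq R.
\end{cases}
\]
\end{lemma}

\begin{proof}
A path that leaves $V_i$ and returns can be shortened inside the clique $R$. So $G_i$ is $s$-connected.

In a moral orientation, $\pa(v)$ separates the descendants of $v$, including $v$, from the remaining vertices. Indeed, let $x\to y$, where $y\ne v$ is a descendant and $x$ is not. Let $y'$ precede $y$ on a directed path from $v$. Then $x$ and $y'$ are adjacent, and the edge must be $x\to y'$. Repeating this step gives $x\to v$.

Let $v_1,v_2,\dots$ be a topological order. By this separation and $s$-connectivity, $v_j$ has at least $\min(j-1,s)$ parents. So $v_1,\dots,v_s$ form an ancestral clique, and they are the only vertices with fewer than $s$ parents. For $i\le s$, the only ancestral clique with $i$ vertices is therefore $\{v_1,\dots,v_i\}$. It follows that
\begin{equation}\label{eq:sum}
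w_G(S)=m!\sum_{Q}w_G(Q),
\end{equation}
where $Q$ runs over the cliques with $s$ vertices that contain $S$. The same identity holds in $G_1$ and $G_2$.

Suppose that such a clique $Q\subseteq V_1$ is ancestral. If $V_2\setminus R$ is nonempty, its first vertex has at least $s$ parents, all in $R$. So all of $R$ precedes all of $V_2\setminus R$, and $R$ is ancestral in $G_2$. Conversely, take a moral orientation of $G_1$ with $Q$ ancestral, and one of $G_2$ with $R$ ancestral, that agree on $R$. Their union is a moral orientation of $G$ with $Q$ ancestral. Hence $w_G(Q)=w_1(Q)w_2(R)$, and symmetrically for $Q\subseteq V_2$.

Substitute this in Equation~\eqref{eq:sum}. If $S\not\subseteq R$, every $Q$ lies in $V_1$. If $S\subseteq R$, every $Q$ lies in $V_1$ or $V_2$, and only $R$ lies in both.
\end{proof}

\pf{Proposition~\ref{prop:union}}
Apply Lemma~\ref{lem:glue} to $(H_1\sqcup H_2)^{m+}$, with $s=m$, $S=\emptyset$ and $R$ the set of added vertices. Here $w_i(\emptyset)=f(H_i,m)$ and $w_i(R)=f(H_i,0)$, which gives Equation~\eqref{eq:union}. The bracket counts the moral orientations of $H_2^{m+}$ in which $R$ is not ancestral. Equation~\eqref{eq:union} says that $f(H,m)/(m!f(H,0))-1$ is additive over components, and Equation~\eqref{eq:cliques} follows. \done

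\pf{Theorem~\ref{thm:forest}}
We prove the following statement by induction on the number of vertices.
\begin{quote}
If $G$ is chordal and $s$-connected, there is a forest graph $H$ such that $H^{s+}$ has as many vertices and edges as $G$, and $w_G(S)\le f(H,s-|S|)$ for every clique $S$ with $|S|\le s$.
\end{quote}
The theorem is the case $S=\emptyset$ with $s=0$ or $s=1$.

If $G$ is complete, take $H$ complete. Otherwise, note that the statement for $s+1$ with $H$ implies the statement for $s$ with $H^{1+}$. We may therefore assume that $s$ is the size of a smallest separating set $R$, which is empty if $G$ is disconnected. The set $R$ is a clique, and it splits $G$ into two smaller graphs $G_1,G_2$ as in Lemma~\ref{lem:glue}. Let $H_1,H_2$ be given by induction, and put $H=H_1\sqcup H_2$. Then $H^{s+}$ has the right numbers of vertices and edges.

By symmetry let $S\subseteq V_1$, and put $m=s-|S|$. If $S\not\subseteq R$, then
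\[
w_G(S)\le f(H_1,m)f(H_2,0)\le f(H,m).
\]
If $S\subseteq R$, then
\[
w_G(S)\le f(H_1,m)w_2(R)+w_1(R)f(H_2,m)-m!\,w_1(R)w_2(R).
\]
Since $f(H_i,m)\ge m!f(H_i,0)$, the right side is nondecreasing in each of $w_1(R)$ and $w_2(R)$ on the range $w_i(R)\le f(H_i,0)$. At the top of this range it equals $f(H,m)$, by Equation~\eqref{eq:union}. \done

\bigskip
We need two more lemmas for Theorem~\ref{thm:max}. From now on we identify a rooted forest with its graph. Roots have \emph{depth} one. A \emph{leaf} has no children, and a \emph{fork} has at least two. The \emph{defect} of a forest is the number of leaves minus the number of trees. It is positive exactly when there is a fork.

A \emph{twig} is a vertex together with all its descendants, provided that they form a chain. Its \emph{length} is its number of vertices. A twig of length $a$ hanging from a vertex of depth $s$ accounts for $\binom a2+as$ edges. A twig that is a whole tree is a \emph{free clique}. All subtrees hanging from a deepest fork are twigs.

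\begin{lemma}[Local changes]\label{lem:local}
Let $H$ be a rooted forest and $m\ge0$.
\begin{enumerate}
\item[(a)] Suppose that twigs of lengths $a\le b$ hang from the same vertex. Deleting the first divides $f(H,m)$ by at most $\varphi\, a!$, where $\varphi=2$ if $a=b$, and $\varphi=1+a/(b+1)$ if $a<b$.
\item[(b)] Adding a free clique with $a$ vertices multiplies $f(H,m)$ by at least $a!$. Lengthening a twig of length $b$ by one vertex multiplies it by at least $b+1$.
\item[(c)] Replacing two leaves that hang from the same vertex by a twig of length two adds one edge, and multiplies $f(H,m)$ by at least $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $f(J',m)\ge\kappa f(J,m)$ for all $m$. The same inequalities hold after adding a dominating vertex to both graphs. By Proposition~\ref{prop:union}, they also hold after taking the disjoint union of both with a third graph. So it suffices to compare the twigs alone, for all $m$.

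For (a), Equation~\eqref{eq:cliques} gives
\begin{equation}\label{eq:gamma}
\frac{f(K_a\sqcup K_b,m)}{f(K_b,m)}=a!\,(1+\gamma_m),\qquad
\gamma_m=\frac{\binom{a+m}m-1}{\binom{b+m}m}<1.
\end{equation}
We have $\gamma_0=0$ and $\gamma_1=a/(b+1)$. The inequality $\gamma_{m+1}\le\gamma_m$ rearranges to $b\le(b-a)\binom{a+m}m$. This holds for $a<b$ and $m\ge1$, because $(b-a)(a+1)\ge b$.

For (b), the two ratios are $(a+m)!/m!$ and $b+m+1$. For (c), the ratio is $(m+1)(m+2)/(2m+1)\ge2$.
\end{proof}

Let $x\ge y\ge j\ge1$ be integers, and put
\[
u=x-y+j,\qquad c=y-j+1.
\]
Thus $u\ge j$, $x=c+u-1$ and $y=c+j-1$. Moving $j$ vertices from a free clique with $y$ vertices to one with $x$ vertices adds $ju$ edges. It multiplies the product of the two factorials by
\begin{equation}\label{eq:Gamma}
\Gamma_j=\frac{(x+j)!\,(y-j)!}{x!\,y!}=\prod_{i=0}^{j-1}\Big(1+\frac u{c+i}\Big)=\binom{y+u}{j}\Big/\binom yj .
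\end{equation}
The first three terms of Vandermonde's identity for $\binom{y+u}j$ give
\begin{equation}\label{eq:vander}
\Gamma_j\ge1+\frac{ju}c\Big(1+\frac{(u-1)(j-1)}{2(c+1)}\Big).
\end{equation}

\begin{lemma}\label{lem:num}
Let $x\ge y\ge1$, and put $W_j=\Gamma_j\,(2y+1-j)/(2y+1)$. For some $j\in\{1,\dots,y\}$, one of the following holds:
\begin{enumerate}
\item[(i)] $ju\le x+j$ and $W_j\ge2$;
\item[(ii)] $ju\le x$ and $W_j\ge2(x+1)/(x+2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the largest $j\le y$ with $ju\le x+j$; the value $j=1$ qualifies. Then $c\le ju$. This is clear if $j=y$, and otherwise it follows from $(j+1)(u+1)\ge x+j+2$.

Suppose that $c\le(j-1)u$. Since $1+u/(c+i)\ge(c+(i+1)u)/(c+iu)$, the first $j-1$ factors in Equation~\eqref{eq:Gamma} have product at least $1+(j-1)u/c\ge2$. The last factor is at least $(y+j)/y\ge(2y+1)/(2y+1-j)$. So (i) holds.

Now suppose that $(j-1)u<c$. Then $ju\le c+u-1=x$, and we check the second half of (ii) in three cases.

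If $j=1$, then $y=c\le u$, so $2y+1\le x+2$. Since $W_1=2(x+1)/(2y+1)$, we are done.

If $j=u=2$, then $c\in\{3,4\}$ and $x=y\in\{4,5\}$. The required inequalities are $35/18\ge5/3$ and $189/110\ge12/7$.

If $j\ge2$ and $u\ge3$, put $D=2y+1-j=2c+j-1$. Since $u<c$, we have $x+2\le D$. Therefore
\[
\frac{2(x+1)}{x+2}\cdot\frac{2y+1}{D}\le2\Big(1-\frac1D\Big)\Big(1+\frac jD\Big)\le2+\frac{2(j-1)}{D+1}\le2+\frac{j-1}{c+1}\le\Gamma_j,
\]
where the last step uses Equation~\eqref{eq:vander}.
\end{proof}

\pf{Theorem~\ref{thm:max}}
Take $m=0$ for Equation~\eqref{eq:M} and $m=1$ for Equation~\eqref{eq:Mc}. By Theorem~\ref{thm:forest}, the left side is the maximum of $f(H,m)$ over rooted forests $H$ with $p$ vertices and at most $n$ edges. Choose a maximizer $H$ with the smallest defect.

If the defect is at most one, then $H=(K_a\sqcup K_b)^{s+}\sqcup J$, where $J$ is a disjoint union of cliques on $q$ vertices. Equation~\eqref{eq:cliques} gives $f(J,1)=(q+1)f(J,0)$. By Equation~\eqref{eq:union},
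\[
f(H,0)=g(a,b,s)f(J,0),\qquad f(H,1)=\big[g(a,b,s+1)+q\,g(a,b,s)\big]f(J,0).
\]
Maximizing over all graphs of this form gives the theorem.

Suppose, then, that the defect is at least two. We reach a contradiction by finding an \emph{improvement}: a forest with $p$ vertices, no more edges, smaller defect, and no smaller value of $f(\cdot,m)$.

\medskip\noindent\emph{Case 1: two leaves hang from the same vertex.}
Apply Lemma~\ref{lem:local}(c). This adds one edge, gains a factor of at least $2$, and lowers the defect by one. A fork remains. Delete a shortest twig at a deepest fork, and add it back as a free clique. This saves at least one edge and loses a factor of at most $2$. The result is an improvement.

\medskip\noindent\emph{Case 2: Case 1 does not apply, and some fork has depth at least two.}
Delete a shortest twig at a deepest fork, and then do so again in the remaining forest. For the $i$th deletion, let $a_i$ be the length of the twig and $s_i$ the depth of the fork. Let $b_i\ge a_i$ be the length of another twig at that fork, and let $\varphi_i\le2$ be the factor in Lemma~\ref{lem:local}(a). The first deletion creates no new leaf. So for both $i$, if $a_i=1$, then $b_i\ge2$ and $\varphi_i\le4/3$.

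Let $x=\max(a_1,a_2)$ and $y=\min(a_1,a_2)$. Since $s_1\ge2$,
\[
t:=a_1s_1+a_2s_2=x+2y+\epsilon\quad\text{for an integer }\epsilon\ge0 .
\]
Take the largest $j\le y$ with $ju\le t$; the value $j=1$ qualifies. Add free cliques with $x+j$ and $y-j$ vertices. Compared with $H$, the number of edges changes by $ju-t\le0$, and the defect falls by two. By Lemma~\ref{lem:local}, this is an improvement if $\Gamma_j\ge\varphi_1\varphi_2$, and in particular if $\Gamma_j\ge4$.

If $j=y$, then $\Gamma_j=\binom{x+y}y$. This is at least $4$ unless $(x,y)$ is $(1,1)$ or $(2,1)$. In these two cases $\varphi_1\varphi_2\le16/9<2=\Gamma_1$ and $\varphi_1\varphi_2\le8/3<3=\Gamma_1$, respectively.

If $j<y$, then $c\ge2$ and $(j+1)(u+1)\ge t+1$, which gives
\[
ju\ge3c+j-3+\epsilon .
\]
If $j+\epsilon\ge3$, Equation~\eqref{eq:vander} gives $\Gamma_j\ge4$. If $j=2$, then $2u\ge3c-1$, so $2u/c\ge5/2$ and $u\ge c+1$. Equation~\eqref{eq:vander} then gives $\Gamma_2\ge1+\frac52\cdot\frac43>4$.

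It remains to treat $j=1<y$ with $\epsilon\le1$. Here $x\ge4y-3$ and
\[
\Gamma_1=(x+1)/y\ge4-2/y\ge3.
\]
If the twig of length $x$ hung at depth two or more, we would have $\epsilon\ge x-y\ge3$. So $a_2=x$, $s_2=1$ and $a_1=y$. Then $\epsilon=(s_1-2)y$ forces $s_1=2$. If $b_1\ge2y-1$, then $\varphi_1\le3/2$, and $\varphi_1\varphi_2\le3\le\Gamma_1$.

Finally, suppose that $b_1\le2y-2$. The twig of length $b_1$ ends at depth $b_1+2\le2y$, while the second deleted twig ends at depth $x+1>2y$. The two are therefore disjoint, and the twig of length $b_1$ has survived both deletions. We now put the deleted vertices back differently: we lengthen this twig by one vertex, and add free cliques with $x+1$ and $y-2$ vertices. Compared with $H$, the number of edges changes by
\[
(x-y+1)+(b_1+2)-(y-2)-t\le x+3-t<0 .
\]
The factor $\Gamma_1$ is replaced by
\[
\Gamma_1\,\frac{b_1+1}{y-1}\ge\Big(4-\frac2y\Big)\frac{y+1}{y-1}>4 .
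\]
So this is an improvement.

\medskip\noindent\emph{Case 3: every fork is a root.}
Each tree consists of a root and some twigs hanging from it, which we call its \emph{legs}. Consider a tree $Y$ with legs of lengths $a_1,\dots,a_r$ and with $N=1+\sum_ia_i$ vertices. Equation~\eqref{eq:cliques} gives
\[
f(Y,0)=N\prod_ia_i!,\qquad \frac{f(Y,1)}{f(Y,0)}=1+\psi(Y),\qquad \psi(Y)=1+\frac1N\sum_ia_i(a_i+1).
\]
By Equation~\eqref{eq:union}, $f(H,1)=f(H,0)\big(1+\sum_Y\psi(Y)\big)$, where the sum is over the trees of $H$.

Fix one longest leg in each tree, and call the other legs \emph{light}. Removing the leaf of a light leg of length $z$ lowers $\psi$ by at most $2z/N<1$. For a free clique, $\psi$ is the number of vertices. Hence moving vertices from light legs or free cliques into free cliques never lowers $\sum_Y\psi(Y)$. We use only such moves, so it suffices to check that $f(H,0)$ does not decrease.

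The defect is the number of light legs. Choose two of them, with lengths $x\ge y$. Turn the first into a free clique. This lowers the defect and saves $x$ edges. It divides $f(H,0)$ by $N/(N-x)<2$, where $N\ge2x+1$ is the number of vertices of its tree.

Next take $j$ from Lemma~\ref{lem:num}, and move $j$ vertices from the second leg into the new clique. This adds $ju-j$ edges. The tree containing the second leg has at least $2y+1$ vertices, so $f(H,0)$ is multiplied by at least $W_j$.

Under (i) this is an improvement. Under (ii) it is an improvement if $N\ge2x+2$, since then $N/(N-x)\le2(x+1)/(x+2)$. So suppose that (ii) holds and $N=2x+1$. The first tree then had exactly two legs, and what is left of it is a free clique with $x+1$ vertices. Move one of these vertices to the clique with $x+j$ vertices. This adds $j$ edges, so the total change in the number of edges is $ju-x\le0$. The total gain is at least $W_j(x+j+1)/(x+1)\ge2$, which covers the loss. Again we have an improvement. \done

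\pf{Corollary~\ref{cor:two}}
The first inequality is the term $a=b=s=0$ of Equation~\eqref{eq:Mc}. The second follows by comparing Equations~\eqref{eq:M} and~\eqref{eq:Mc}, because
\[
(a+b+s+1)\,g(a,b,s)-g(a,b,s+1)=a!\,b!\,s!\Big[b\binom{a+s}s+a\binom{b+s}s-a-b\Big]\ge0 .
\]
For the third, let $a\le b$. Equation~\eqref{eq:gamma} gives $g(a,b,s)<2\,a!\,(b+s)!$, and $K_a\sqcup K_{b+s}$ has at most $e(a,b,s)$ edges.

For $n=\binom p2-1$ we have $T(p,n)=(p-1)!$ and $M(p,n)\ge g(1,1,p-2)=2(p-1)!-(p-2)!$. The ratio tends to $2$. \done

\pf{Theorem~\ref{thm:closed}}
By Corollary~\ref{cor:two}, it suffices to show that $M(p,n)\le\prod_ik_i!$. We use a piecewise linear version of the problem of minimizing entropy for a given sum of squares. The solution has the same shape as in \citet{harremoes}.

Let $h$ and $\ell$ interpolate $\binom k2$ and $\log k!$ linearly between the nonnegative integers. On $(i,i+1)$ their slopes are $i$ and $\log(i+1)$. Put
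\[
\Phi=\max\Big\{\sum_i\ell(z_i)\;:\;z\in[0,p]^p,\ \sum_iz_i=p,\ \sum_ih(z_i)\le n\Big\}.
\]

\emph{Step 1: $\log M(p,n)\le\Phi$.}
Take the maximizer in Theorem~\ref{thm:max}. If it is a disjoint union of cliques, the claim is clear. Otherwise we may assume that $1\le a\le b$ and $s\ge1$. Put $d=b+s$. The noncomplete component has $\binom a2+\binom d2+as$ edges and size $a!\,d!\,(1+\gamma_s)$.

We claim that $\gamma_s\le as/d$. If $a<b$, this follows from $\gamma_s\le a/(b+1)$. If $a=b$ and $\min(a,s)=1$, equality holds. If $a=b$ and $\min(a,s)\ge2$, then $as/d\ge1$.

Represent this component by the entries $a$ and $d$. Transfer mass continuously from the first to the second until $\sum_i h(z_i)$ has grown by $as$. This is possible, since a complete transfer adds $ad$. Number the transferred units of mass $i=0,1,\dots$. Each adds a positive integer to $\sum h$. During unit $i$, concavity of the logarithm shows that $\sum\ell$ gains at least $\log\frac{d+i+1}{d+i}$ per unit of $\sum h$. So the total gain is at least
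\[
\sum_{i=0}^{as-1}\log\frac{d+i+1}{d+i}=\log\Big(1+\frac{as}d\Big)\ge\log(1+\gamma_s).
\]

\emph{Step 2: the shape of a maximizer.}
Choose a maximizer for $\Phi$ with the fewest positive entries. Subject to this, minimize its smallest positive entry, and then $\sum_iz_i^2$. These minima exist by compactness.

Let $z_1$ be the smallest positive entry, and suppose that two other positive entries satisfy $z_2<z_3$. Let $\sigma_1\le\sigma_2\le\sigma_3$ be the slopes of $h$ to the left of $z_1$, to the right of $z_2$, and to the left of $z_3$. Write $\sigma_2=\theta\sigma_1+(1-\theta)\sigma_3$ with $0\le\theta\le1$. For small $\delta>0$, change the three entries by $-\theta\delta$, $\delta$ and $-(1-\theta)\delta$. Both constraints are preserved, and the objective does not decrease, because $\log(1+\sigma)$ is concave. If $\theta>0$, the smallest entry decreases. If $\theta=0$, it is unchanged and the sum of squares decreases. Either way we contradict our choice.

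So, apart from zeros, the maximizer consists of $\rho=\lfloor p/\xi\rfloor$ copies of some $\xi\in[1,p]$ and one entry $\eta=p-\rho\xi$.

\emph{Step 3: evaluation.}
The functions $E(\xi)=\rho h(\xi)+h(\eta)$ and $\Lambda(\xi)=\rho\ell(\xi)+\ell(\eta)$ are continuous and piecewise linear on $[1,p]$. Their derivatives are
\[
\rho\big(\lfloor\xi\rfloor-\lfloor\eta\rfloor\big)\qquad\text{and}\qquad\rho\log\frac{\lfloor\xi\rfloor+1}{\lfloor\eta\rfloor+1}.
\]
These are nonnegative and vanish together. So $E(\xi)\le E(\xi_0)$ implies $\Lambda(\xi)\le\Lambda(\xi_0)$.

Let $\xi_0$ be the mean of the parts $k_i$ other than one smallest part, or $\xi_0=p$ if there is only one part. The averaged parts lie in an interval on which $h$ and $\ell$ are linear. Hence $E(\xi_0)=n$ and $\Lambda(\xi_0)=\sum_i\log k_i!$. By Step 2, $\Phi\le\sum_i\log k_i!$. \done

\pf{Theorem~\ref{thm:min}}
We must minimize $\Size(G)$ over chordal graphs with $p$ vertices and $n$ edges. Let $G'$ be obtained from a chordal graph $G$ by joining a new vertex $v$ to a clique $S$ with $d$ vertices. In $\Size(G)$ moral orientations of $G'$, the vertex $v$ has no child. In $\big((d+1)!-d!\big)w_G(S)$ others, $S\cup\{v\}$ is ancestral and $v$ is not its last vertex. Thus
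\begin{equation}\label{eq:add}
\Size(G')\ge\Size(G)+d\cdot d!\,w_G(S).
\end{equation}
If $G$ is $d$-connected, then so is $G'$, and Lemma~\ref{lem:glue} gives equality.

We claim that $w_G(S)\ge2$ if $G$ has a clique with $d+2$ vertices. Take a moral orientation with $S$ ancestral. In a topological order, let $z$ be the first vertex with more than $d$ parents, and let $y$ be its last parent. Then $\pa(z)\subseteq\fa(y)$ and $|\fa(y)|\le d+1$. So $y\to z$ is covered, and $y$ has exactly $d$ parents. Members of $S$ have fewer than $d$ parents, so $y,z\notin S$. Reversing the edge proves the claim.

\emph{Lower bound.}
By the choice of $k$, we have $n>(k-1)p-\binom k2$. So in a moral orientation some vertex has at least $k$ parents, and there is a clique $Q$ with $k+1$ vertices. Take a moral orientation with $Q$ ancestral. Start from $Q$, and add the other $p-k-1$ vertices in topological order.

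Put $\Delta=(k-1)!\,(k^2-2k+2)$. A vertex with $d$ parents increases the size by at least $k\cdot k!-(k-d)\Delta$, for the following reasons.
\begin{itemize}
\item For $d\ge k$, use Equation~\eqref{eq:add}, $d\cdot d!\ge(d-k+1)\,k\cdot k!$ and $\Delta\le k\cdot k!$.
\item For $d=k-1$, the quantity equals $2(k-1)(k-1)!$, and the claim applies.
\item For $d\le k-2$, the quantity is at most $-(k-2)^2(k-1)!\le0$.
\end{itemize}
The numbers $k-d$ add up to $b$. The size is therefore at least
\[
(k+1)!+(p-k-1)\,k\cdot k!-b\Delta=L(p,n).
\]

\emph{Construction.}
For $k=1$, take a tree with $n$ edges together with isolated vertices. For $k\ge2$, note that $b\le p-k-1$. Start from a clique $Q$ with $k+1$ vertices and a vertex $z\in Q$. Let $S_1=Q\setminus\{z\}$, and let $S_2\subset Q$ contain $z$ and have $k-1$ vertices.

First join $p-k-1-b$ new vertices to $S_1$. During this stage the graph is $k$-connected and $w(S_1)=1$. Then join $b$ new vertices to $S_2$. During this stage the graph is $(k-1)$-connected. If $S_2$ is ancestral, no vertex outside $Q$ can point into $Q\setminus S_2$, since it would form a v-structure with $z$. So only the edge inside $Q\setminus S_2$ is free, and $w(S_2)=2$. Equality holds in Equation~\eqref{eq:add} at every step, and the final size is $L(p,n)$. \done

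\pf{Theorem~\ref{thm:minall}}
\emph{Lower bound.}
Fix a topological order of a DAG. Mark each vertex that is nonadjacent to some earlier vertex. There are $t'\le t$ marked vertices, and they split the others into $t'+1$ runs, some possibly empty. Each run can be reordered freely by reversing covered edges. If $t'<t$, the size is therefore at least $B(p-t-1,t)$, which is the term $\alpha=1$.

If $t'=t$, let $\alpha\ge1$ be the length of the first run. This run and the first marked vertex form an ancestral set, which induces $K_{\alpha+1}$ with one edge missing and contains no v-structure. Any of its $g(1,1,\alpha-1)=(2\alpha-1)(\alpha-1)!$ moral orientations may be used. The other $t$ runs contribute a factor of at least $B(p-t-\alpha,t)$.

\emph{Construction for $t\le p/2$.}
Take a minimizing $\alpha$. Either $\alpha=1$ or $p-t-\alpha\ge t$, since otherwise lowering $\alpha$ would give a smaller value. In both cases $p-t-\alpha\ge t-1$. So we can split $p-t-\alpha$ vertices as evenly as possible into sets $X_1,\dots,X_t$, with $X_1,\dots,X_{t-1}$ nonempty. Take a further set $A$ with $\alpha$ vertices and $z_0\in A$. Order the groups of vertices as
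\[
A\cup\{z_1\},\ X_1,\ \{z_2\},\ X_2,\ \dots,\ \{z_t\},\ X_t .
\]
Join all pairs except $z_{i-1}z_i$ for $1\le i\le t$. Direct the edges between groups forward, and give each group any moral orientation. These DAGs are equivalent, and their number is the stated minimum.

They form a whole class, because no edge between groups is covered in any of them. Indeed, a vertex of $X_i$ has both $z_{i-1}$ and $z_i$ as parents, and no family in an earlier group contains both. For $i\ge2$, the set $\pa(z_i)$ contains $X_{i-1}$ but not $z_{i-1}$, whereas every earlier family that meets $X_{i-1}$ contains $z_{i-1}$.

\emph{The case $t>p/2$.}
The cases $n=0$ and $n=1$ are clear. Put $N_p=\binom p2-\lfloor p/2\rfloor$. The construction above gives size one for $n=N_p$. For $2\le n<N_p$ we have $p\ge4$, and we use induction on $p$.

If $n\le N_{p-1}$, add an isolated vertex. Otherwise $n=N_{p-1}+j$ with $1\le j\le p-2$. Take a DAG with $p-1$ vertices, $N_{p-1}$ edges and no covered edge. Its $p-1$ families do not all have the same number of vertices, and $\binom{p-1}j\ge p-1$. So some set of $j$ vertices is not a family. A new vertex with this parent set creates no covered edge. \done

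\pf{Theorem~\ref{thm:degree}}
We regard $\mathcal F$ as a set of moral orientations of a chordal graph $G$. Call two nonempty cliques \emph{related} if they have the same number of vertices and their union is a clique. A \emph{position} is a class of the equivalence relation that this generates.

We claim that, in every moral orientation, the map sending $v$ to the position of $\fa(v)$ is a bijection from vertices to positions. Use induction, removing a vertex $v$ with no children. The clique $\fa(v)$ is maximal, so it forms a position by itself. Every other clique containing $v$ is related to a subset of $\pa(v)$, and it is related only to subsets of $\fa(v)$. Subsets of $\pa(v)$ with equally many vertices are already related in $G-v$. Hence adding $v$ creates exactly one position and merges none. This proves the claim.

Let $A$ be the square zero-one matrix that records whether a vertex takes a position in some member of $\mathcal F$. The position of $v$ determines its number of parents. These numbers determine an acyclic orientation, because two orientations with the same numbers differ on a union of directed cycles. So distinct members give distinct bijections, and $|\mathcal F|$ is at most the permanent of $A$.

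Fix $v$. Let $P$ be the set of its neighbors in $G$ that are parents in all members, and let $U$ be the set of those that are parents in some members but not all. Then $|U|=d_v$. By morality, $P$ is a clique and every vertex of $U$ is adjacent to all of $P$. In each member, $\fa(v)=\{v\}\cup P\cup Q$ for a possibly empty clique $Q$ of $G[U]$. If $Q$ and $Q'$ are related in $G[U]$, then $\{v\}\cup P\cup Q$ and $\{v\}\cup P\cup Q'$ are related in $G$. The chordal graph $G[U]$ has exactly $d_v$ positions, by the claim. So row $v$ of $A$ has at most $d_v+1$ ones.

By the theorem of \citet{bregman}, a zero-one matrix with positive row sums $r_v$ has permanent at most $\prod_v(r_v!)^{1/r_v}$. Since $(r!)^{1/r}$ increases with $r$, the bound follows. For a disjoint union of cliques with $k_i$ vertices, both sides equal $\prod_ik_i!$. \done

\end{document}
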